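# False-Name-Proof Forecasting Competitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Witkowski et al. [2018] and Frongillo et al. [2020] ask how many events a truthful competition needs in order to find the best of $n$ forecasters. Both assume that nobody enters twice. We drop this assumption and determine the optimal number of events, up to a constant factor, for every cost $c$ of an extra entry. If entries are free, no accurate mechanism can always name a winner, and a mechanism that may withhold the prize needs a number of events linear in $n$. If $c>0$, a mechanism that always names a winner needs $\Theta\big(\epsilon^{-2}\ln(n/\delta)+\epsilon^{-1}\ln(1/c)\big)$ events. Hence an inverse-polynomial cost is enough to make one honest entry an exactly dominant strategy, with the same order of events as when forecasters are not strategic at all.

## 1 Introduction

A forecaster who wants to win a competition can misreport her beliefs. In an open online competition she can also submit several entries, either copying one forecast or hedging across many. The ELF mechanism of Witkowski et al. [2018] removes the first incentive but not the second. If two forecasters agree, each wins with probability $1/2$, and either can raise this to $2/3$ with a second account. The same holds for every anonymous mechanism that always names a winner.

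We study mechanisms that remove both incentives. Let an extra entry cost $c$, in units of the prize, and allow the prize to be withheld with probability at most $\gamma$. Theorem 5 shows that the number of events needed to select an $\epsilon$-optimal forecaster with probability $1-\delta$ is

$$\Theta\left(\frac{\ln(n/\delta)}{\epsilon^2}+\frac1\epsilon\min\left\{\ln\frac1c,\; n+\ln\frac1\gamma\right\}\right).$$

The upper bound comes from a new mechanism, LINEUP, in which each entry tries to pick the real outcome out of a lineup of decoys drawn from earlier entries' forecasts. LINEUP favors earlier entries in near-ties. An anonymous version is optimal when the best forecaster has an accuracy gap and withholding is unrestricted. Our constants are large, and we have not tried to optimize them.

**Earlier work.** Even without false names, the best published bound we know of for exact truthfulness is $O(n\ln(n/\delta)/\epsilon^2)$, proved for ELF by Frongillo et al. [2020, 2021]. The 2020 manuscript proposes SHELF to reach a logarithmic bound, but flags a gap in its truthfulness argument (see Section 3). The 2021 paper reaches that bound with approximate truthfulness. The case $c=1$, $\gamma=0$ of our theorem gives the guarantee sought for SHELF. As in those two papers, our forecasters regard events as independent and opponents' reports as fixed. We do not treat the stronger Bayesian incentive notion used by Komiyama et al. [2025].

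False-name-proofness is due to Yokoo et al. [2004], and Wagman and Conitzer [2008] study it with costly identities. Pan et al. [2024] characterize Sybil-proof auctions, and Zanolini and Le [2026] consider payments in open challenges with free identities. The closest work is that of Mazorra and Della Penna [2023]. They show that a symmetric Sybil-proof division of a reward gives each of $n$ claimants at most a $2^{1-n}$ share. We use their halving argument, and their device of shrinking a reward as entries multiply. Requiring a new entry to improve on earlier ones by a margin is the idea behind the Ladder of Blum and Hardt [2015]. Mixing a nearly truthful mechanism with a strictly truthful one goes back to Nissim et al. [2012].

## 2 Model and Definitions

There are $m$ independent binary events with outcomes $x\in\{0,1\}^m$ and unknown probabilities $\theta\in[0,1]^m$. Beliefs and reports are also vectors in $[0,1]^m$. We write $\mathbb E_q$ and $\Pr_q$ when the $x_k$ are independent with means $q_k$, and $\|\cdot\|$ for the Euclidean norm. The mechanism sees a list of entries $y=(y_1,\dots,y_n)$ in order of arrival, but not who owns them.

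**Definition 1.** *A **selection mechanism** $M$ maps each list $y$, of any length $n\ge1$, and each outcome $x$ to winning probabilities $M_i(y,x)\ge0$ with $\sum_iM_i(y,x)\le1$. It **withholds at most $\gamma$** if this sum is always at least $1-\gamma$.*

For a nonempty set $S\subseteq[n]$, let $y^{S\to q}$ be the list obtained by replacing the first entry of $S$ with $q$ and deleting the rest of $S$.

**Definition 2.** *$M$ is **$c$-false-name-proof** if for all $y$, all nonempty $S$, and all beliefs $q$,*

$$\sum_{i\in S}\mathbb E_qM_i(y,x)-c\,(|S|-1)\;\le\;\mathbb E_qM_{\min S}(y^{S\to q},x).$$

The case $|S|=1$ is ordinary truthfulness. When $c=1$, the other cases hold trivially.

**Definition 3.** *The **accuracy** of an honest entry $i$ is $a_i=1-\frac1m\|y_i-\theta\|^2$. The entry is **$\epsilon$-optimal** if $a_i>\max_ja_j-\epsilon$. $M$ is **$(n,\epsilon,\delta)$-accurate** if, for every $\theta$ and every list of $n$ honest entries, it selects an $\epsilon$-optimal entry with probability at least $1-\delta$. It is **gap-accurate** if this holds whenever exactly one entry is $\epsilon$-optimal.*

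Gap-accuracy is the criterion of Frongillo et al. [2020]. Our lower bounds assume only this weaker property.

**Definition 4.** *The **event complexity** $m^*(n,\epsilon,\delta,c,\gamma)$ is the least $m_0$ such that, for every $m\ge m_0$, some $c$-false-name-proof mechanism is $(n,\epsilon,\delta)$-accurate and withholds at most $\gamma$.*

**Theorem 5.** *Let $n\ge3$, $0<\epsilon\le\frac1{32}$, $0<\delta\le\frac14$ and $c,\gamma\in[0,1]$. Put $\ell=\min\{\ln\frac1c,\;n+\ln\frac1\gamma\}$. Then, with absolute constants,*

$$m^*(n,\epsilon,\delta,c,\gamma)=\Theta\left(\frac{\ln(n/\delta)}{\epsilon^2}+\frac{\ell}{\epsilon}\right).$$

*In particular, $m^*$ is infinite exactly when $c=\gamma=0$.*

### 2.1 Useful facts

The total quadratic score of a report $r$ is $F(r)=m-\|r-x\|^2$, and we write $F_i=F(y_i)$. Expanding the square gives

$$F(q)-F(r)=\|q-r\|^2+2\langle x-q,\;q-r\rangle. \tag{1}$$

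So $\mathbb E_q[F(q)-F(r)]=\|q-r\|^2$, and $\mathbb E_\theta[F_i-F_j]=m(a_i-a_j)$.

We use Hoeffding's bounds. If $W$ is a sum of independent terms with ranges of lengths $b_k$, then for all real $\lambda$ and all $s\ge0$,

$$\mathbb Ee^{\lambda(W-\mathbb EW)}\le e^{\lambda^2\sum b_k^2/8},\qquad \Pr(W-\mathbb EW\ge s)\le e^{-2s^2/\sum b_k^2}.$$

**Lemma 6.** *For $\phi:\{0,1\}^m\to[0,1]$ and $p\in(0,1)^m$,*

$$(\mathbb E_\theta\phi)^2\le\mathbb E_p\phi\cdot\exp\left(\sum_k\frac{(\theta_k-p_k)^2}{p_k(1-p_k)}\right).$$

Proof: The likelihood ratio of $\theta$ to $p$ has second moment $\prod_k\big(1+\frac{(\theta_k-p_k)^2}{p_k(1-p_k)}\big)$ under $p$. Apply Cauchy–Schwarz and $\phi^2\le\phi$. □

## 3 Lower bounds

We first note that SHELF does not meet Definition 2 even for $c=1$. It gives each entry a point with probability equal to its quadratic score, and breaks ties uniformly. Take one event and two opponents who report $1$. A point raises the third forecaster's chance of winning by $\frac13$ if the event occurs and by $\frac23$ otherwise. With belief $\frac12$, her best report is therefore $\frac13$.

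The rest of this section applies to all mechanisms. The parameters are as in Theorem 5, and $p=(\frac12,\dots,\frac12)$.

### 3.1 Sampling error

**Theorem 7.** *Every gap-accurate mechanism has $m\ge\frac{\ln(n/\delta)}{132\,\epsilon^2}$ and $\epsilon m\ge1$.*

Proof: On every event, let forecaster 1 believe $\frac34$, forecaster 2 believe $\frac14$, and the others believe $\frac78$. If every $\theta_k=\frac12+\epsilon$, only forecaster 1 is $\epsilon$-optimal. If every $\theta_k=\frac12-\epsilon$, only forecaster 2 is. Lemma 6 applied to $M_1$ gives $(1-\delta)^2\le\delta e^{17\epsilon^2m}$. Since $(1-\delta)^2\ge\sqrt\delta$,

$$\ln(1/\delta)\le34\,\epsilon^2m. \tag{2}$$

In particular $\epsilon m\ge1$ and $m>40$.

A Hamming ball of radius $m/4$ contains at most an $e^{-m/8}$ fraction of the cube. So we can greedily choose $K=\min\{n,\lceil e^{m/8}\rceil\}$ vectors $\sigma_i\in\{\pm1\}^m$, any two of which differ in more than $m/4$ places. Give forecaster $i<K$ the belief $p+\sigma_i/4$, and everyone else the belief $p+\sigma_K/4$.

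When outcomes are drawn from $p$, some $i<K$ wins with probability at most $2/K$. Under $\theta=p+4\epsilon\sigma_i$, she is the only $\epsilon$-optimal forecaster. Lemma 6 then gives $K\le4e^{64\epsilon^2m}\le4e^{m/16}$. As $m>40$, this forces $K=n$, so $\ln(n/4)\le64\epsilon^2m$. Combine this with (2), using $\ln4\le\ln(1/\delta)$. □

### 3.2 False names

To deter cloning, a mechanism must give one of $n$ identical entries almost no chance of winning. Truthfulness then prevents that entry from winning often enough when it reports something better.

**Lemma 8.** *Let $M$ be $c$-false-name-proof and withhold at most $\gamma$. Let $u_j(n)=\mathbb E_pM_j$ on the list of $n$ copies of $p$. For $n\ge3$,*

$$\min_ju_j(n)\le2c+2^{3-n}\gamma.$$

Proof: Apply Definition 2 to three copies of $p$, with $S=\{1,3\}$ and with $S=\{2,3\}$:

$$u_1(3)+u_3(3)\le u_1(2)+c,\qquad u_2(3)+u_3(3)\le u_2(2)+c.$$

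Adding these gives $1-\gamma+u_3(3)\le1+2c$, which is the claim for $n=3$. Taking $S=\{j,j+1\}$ gives $u_j(n+1)+u_{j+1}(n+1)\le u_j(n)+c$. Hence $\min_ju_j(n+1)\le\frac12(\min_ju_j(n)+c)$, and the claim follows by induction. □

**Theorem 9.** *If such a mechanism is gap-accurate, then $m\ge\frac{\ell}{11\epsilon}$.*

Proof: Take the position $j$ given by Lemma 8, and let every $\theta_k=\frac12+\sqrt\epsilon$. Let $y$ have $y_j=\theta$ and all other entries equal to $p$. Gap-accuracy gives $\mathbb E_\theta M_j(y,x)\ge\frac34$. A forecaster in position $j$ who believes $p$ could also report $\theta$, so truthfulness gives $\mathbb E_pM_j(y,x)\le u_j(n)$. By Lemma 6,

$$\tfrac9{16}\le(2c+2^{3-n}\gamma)\,e^{4\epsilon m}\le10\cdot2^{-\ell}e^{4\epsilon m}.$$

This is impossible if $c=\gamma=0$. Otherwise it gives $\ell\ln2\le4\epsilon m+3\le7\epsilon m$, by Theorem 7. □

## 4 Simple lineup mechanism

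We next build a mechanism $G$ in which every manipulation has exponentially small gain. It has a parameter $t\ge\max\{2,\ln n\}$.

Let $z$ be a copy of $x$ with each bit flipped independently with probability $\frac14$. Let $P_q$ be the law of $z$ under belief $q$. This is the product distribution with means $\frac14+\frac{q_k}2$.

The *rivals* of entry $i$ are the earlier entries, $A_i=\{1,\dots,i-1\}$. If $A_i\ne\emptyset$, define for $v\in\{0,1\}^m$

$$\nu_i(v)=e^{240t}\sum_{j\in A_i}P_{y_j}(v),\qquad \rho_i(v)=\frac{P_{y_i}(v)}{\nu_i(v)}.$$

The mechanism $G$ runs as follows.

1. An entry with no rivals *qualifies* automatically. For every other entry $i$, independently draw a multiset of *decoys* from the Poisson process on $\{0,1\}^m$ with intensity $e^t\nu_i$. Shuffle $z$ in among them to form a lineup.
2. Entry $i$ points at an item of largest $\rho_i$, with ties broken uniformly, provided that this value is at least $1$. Otherwise it abstains. It *qualifies* if it points at the real item.
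3. Call $i$ a *contender* if $F_i\ge\max_jF_j-1300t$. The last qualifier wins if it is a contender. Otherwise the earliest contender wins.

Thus $G$ always names a winner, and the winner is a contender. Steps 1 and 2 form a Monte Carlo test in the spirit of Dwass [1957]. That a likelihood ratio is the best way to pick from a lineup is familiar from contrastive learning [van den Oord et al., 2018].

### 4.1 Qualifying

Qualifying becomes an exactly proper scoring rule once we subtract a small fee. The *fee* of entry $i$ is $e^{-t}$ times the probability that $i$ would point at something if shown only its decoys. An entry with no rivals has fee $0$. Let $J_i(y,x)$ be the probability that $i$ qualifies given $x$, minus its fee.

For a nonempty set $A$ of entries, let $\nu=e^{240t}\sum_{j\in A}P_{y_j}$, let $\omega$ be a Poisson process with intensity $e^t\nu$, and set

$$V_t(q,y_A)=e^{-t}\,\mathbb E_\omega\max_{v\in\omega}\left(\frac{P_q(v)}{\nu(v)}-1\right)_+ .$$

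An empty maximum is $0$. For $A=\emptyset$, set $V_t=1$.

**Lemma 10.** *For every belief $q$:*

*(a) $\mathbb E_qJ_i\le V_t(q,y_{A_i})$, with equality if $y_i=q$.*

*(b) If $A\subseteq A_i$ and $t'\le t$, then $\Pr_q(i\text{ qualifies})\le V_{t'}(q,y_A)+e^{-t'}$.*

Proof: Both claims are trivial when the relevant set of rivals is empty. Otherwise, let $\Pi$ be the law of a Poisson process with intensity $e^t\nu$, and let $\omega(v)$ be the multiplicity of $v$ in a multiset $\omega$. For $v\in\omega$, the probability that the lineup is $\omega$ and $z=v$ is

$$P_q(v)\,\Pi(\omega-v)=\Pi(\omega)\,\omega(v)\,\frac{P_q(v)}{e^t\nu(v)}.$$

Each of the $\omega(v)$ copies of $v$ is equally likely to be the real one. So any randomized rule $g$ that points at an item or abstains finds the real item with probability

$$e^{-t}\,\mathbb E_{\omega\sim\Pi}\left[\frac{P_q(g(\omega))}{\nu(g(\omega))}\,\mathbb 1(g\text{ points})\right].$$

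Subtracting the rule's fee replaces the ratio by the ratio minus one. The result is at most $V_t$, with equality for the rule in step 2 when $y_i=q$. This proves (a). It also shows that every rule succeeds with probability at most $V_t+e^{-t}$.

For (b), consider the following rule for the lineup with rivals $A$ and parameter $t'$. Add independent Poisson decoys to raise the intensity to $e^t\nu_i$, then point as entry $i$ would, abstaining if that item is an added one. This rule succeeds with probability exactly $\Pr_q(i\text{ qualifies})$, so the preceding bound applies. □

### 4.2 Approximate truthfulness

Fix a belief $q$. Let $\Lambda_j=\ln\frac{P_q(z)}{P_{y_j}(z)}$, and let $D_j=\mathbb E_q\Lambda_j$ be the Kullback–Leibler divergence. Applying Pinsker's inequality and the $\chi^2$ upper bound to each coordinate gives

$$\tfrac12\|y_j-q\|^2\le D_j\le\tfrac43\|y_j-q\|^2. \tag{3}$$

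**Lemma 11.** *There is an event $E$, determined by $(x,z)$, with $\Pr_q(E)\ge1-4ne^{-t}$, on which the following hold.*

*(a) Every entry with $D_j\le320t$ is a contender.*

*(b) Entry $i$ does not qualify if it has a rival with $D_j\le176t$. It also does not qualify if $D_i>176t$ and it has a rival with $D_j\le320t$.*

*(c) If $\|y_i-q\|^2\le3$ and all rivals of $i$ have $D_j>320t$, then $i$ qualifies with conditional probability at least $1-e^{-t}$.*

Proof: The logit function has slope at most $\frac{16}3$ on $[\frac14,\frac34]$, so the $k$th term of $\Lambda_j$ has range at most $\frac83|y_{j,k}-q_k|$. By Hoeffding's bound and (3), $\mathbb E_qe^{\lambda(\Lambda_j-D_j)}\le e^{2\lambda^2D_j}$. Markov's inequality with $\lambda=\pm\frac1{16}$ shows that

$$\tfrac78D_j-16t\le\Lambda_j\le\tfrac98D_j+16t$$

except with probability $2e^{-t}$. The same argument applied to (1), with $\lambda=\pm2$, shows that

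$$-\tfrac t2\le F(q)-F_j\le2\|y_j-q\|^2+\tfrac t2$$

except with probability $2e^{-t}$. Let $E$ be the event that both displays hold for all $j$.

In (a), we have $\|y_j-q\|^2\le640t$, so $F_j$ is within $1281t$ of the highest score.

In (b), qualifying requires $\Lambda_j-\Lambda_i\ge240t$ for every rival $j$. This difference is at most $214t+16t=230t$ in the first case, and at most $376t-138t=238t$ in the second.

In (c), we may assume that $i$ has a rival. Since $D_i\le4$, we have $\Lambda_i\le19t$, while every rival has $\Lambda_j\ge264t$. Hence $\rho_i(z)\ge e^{5t}/n\ge e^{4t}$. The expected number of decoys $v$ with $\rho_i(v)\ge\rho_i(z)$ is at most $\sum_ve^tP_{y_i}(v)/\rho_i(z)\le e^{-t}$. If there are none, $i$ qualifies. □

The next lemma says that any number of entries is worth little more than one honest attempt to qualify. Let $A_S=\bigcap_{i\in S}A_i$, the set of entries that precede all of $S$.

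**Lemma 12.** *For every nonempty $S$ and every $t'\le t$,*

$$\sum_{i\in S}\mathbb E_qG_i\le V_{t'}(q,y_{A_S})+e^{-t'}+5ne^{-t}.$$

Proof: There are two cases.

1. Every $j\in A_S$ has $D_j>320t$. By Lemma 11(c), the last entry of the list $(y_{A_S},q)$ qualifies with probability at least $1-5ne^{-t}$. By Lemma 10(b), the right side of the claim is then at least $1$.

2. Some $j\in A_S$ has $D_j\le320t$. On $E$, this $j$ is a contender, so an entry of $S$ can win only by qualifying. By Lemma 11(b), no $i\in S$ with $D_i>176t$ qualifies. If any entries of $S$ remain, let $i_0$ be the first. It is a rival of the other remaining entries, so they do not qualify either. Thus on $E$ only the fixed entry $i_0$ can win for $S$. Lemma 10(b) bounds its chance of qualifying. □

Near an entry's own report, winning and qualifying almost coincide. For a fixed list $y$, define

$$f_i(q)=\mathbb E_q[J_i(y,x)-G_i(y,x)],\qquad\alpha=6ne^{-t}.$$

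**Lemma 13.** *Suppose $\|q-y_i\|^2\le3$. Under $q$, the probability that $i$ qualifies without winning, the probability that it wins without qualifying, and its fee sum to at most $\alpha$. In particular, $|f_i(q)|\le\alpha$.*

Proof: On $E$, entry $i$ is a contender, and no entry that has $i$ as a rival qualifies. So if $i$ qualifies, it wins. If $i$ wins without qualifying, then none of its rivals is a contender. On $E$, this requires $D_j>320t$ for all its rivals, and then Lemma 11(c) applies. The two probabilities therefore sum to at most $(4n+1)e^{-t}$. The fee is at most $e^{-t}$. □

## 5 LINEUP

To make the incentives exact, we cancel the value and gradient of $f_i$ at $y_i$ by moving a little winning probability between entries. The difficulty is that whoever pays for this correction must not have her own incentives disturbed. We identify a function of $x\in\{0,1\}^m$ with its multilinear extension, whose value at $q$ is its expectation under $q$.

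**Lemma 14.** *For every list $y$ there are multilinear functions $T_1,\dots,T_n$ such that $\sum_iT_i=0$, $|T_i|\le7nm^4\alpha$ on $[0,1]^m$, and $T_i$ has the same value and gradient as $f_i$ at $y_i$.*

Proof: Call two entries *separated* if they differ by at least $1/m$ in at least four coordinates. Let $N_i$ be the set of entries separated from $i$.

Suppose $N_i=\emptyset$. Then any two entries are within $\ell_1$ distance $8$ of each other. On every outcome, their total scores and their log-likelihoods therefore differ by at most $16$. So all entries are contenders, and no entry with a rival ever points. Entry 1 always wins, $J_i=G_i$, and $f_i=0$.

Now let $j\in N_i$, which implies $m\ge4$. For the first four coordinates $k$ that witness the separation, put

$$w_k(x)=\frac{x_k-y_{j,k}}{y_{i,k}-y_{j,k}}.$$

For each $l\in\{0,1,\dots,m\}$, let $w,w',w''$ be the first three of these functions that do not involve coordinate $l$, and set

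$$\chi_l=ww'+ww''+w'w''-2ww'w''.$$

Then $\chi_l(y_i)=1$, $\chi_l(y_j)=0$, and $\nabla\chi_l$ vanishes at both points. Also $|\chi_l|\le3m^2+2m^3\le3m^3$. Define the multilinear function

$$h_{ij}(x)=f_i(y_i)\,\chi_0(x)+\sum_{l=1}^m\partial_lf_i(y_i)\,(x_l-y_{i,l})\,\chi_l(x). \tag{4}$$

It has the value and gradient of $f_i$ at $y_i$, and zero value and gradient at $y_j$.

Since $f_i$ is multilinear, $\partial_lf_i(y_i)$ is the difference of its values at the two points obtained by setting coordinate $l$ of $y_i$ to $1$ and to $0$. Lemma 13 gives $|\partial_lf_i(y_i)|\le2\alpha$, so $|h_{ij}|\le3m^3(2m+1)\alpha\le7m^4\alpha$. The functions

$$T_i=\sum_{j\in N_i}\left(\frac{h_{ij}}{|N_i|}-\frac{h_{ji}}{|N_j|}\right)$$

have the required properties. □

**Definition 15.** *Fix $\kappa\in(0,\frac12]$. Let $\beta_n=\kappa/n$ in the **full** version, and $\beta_n=\kappa\,16^{-n}$ in the **shrinking** version. On a list of length $n$, compute $G$ and $T$ with parameter $t_n=\ln(480n^2m^6/\beta_n)$, and let $\bar F=\frac1n\sum_jF_j$. **LINEUP** selects entry $i$ with probability*

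$$M_i(y,x)=(1-\kappa)(G_i+T_i)+\beta_n\left(1+\frac{F_i-\bar F}{2m}\right).$$

We call the last term the *bonus*. It is a wagering payoff of the kind used in ELF [Lambert et al., 2008], and it lies in $[\frac12\beta_n,\frac32\beta_n]$. Put

$$\eta=8nm^4\alpha=\frac{\beta_n}{10m^2}.$$

Since $|T_i|\le\eta$ and $\sum_iT_i=0$, we have

$$M_i\ge(1-\kappa)G_i,\qquad\sum_iM_i=1-\kappa+n\beta_n. \tag{5}$$

So the full version always names a winner, and the shrinking version withholds at most $\kappa$. Neither needs to know $\epsilon$ or the number of forecasters in advance.

### 5.1 Truthfulness

**Theorem 16.** *The full version of LINEUP is $2\kappa$-false-name-proof, and the shrinking version is $0$-false-name-proof. Both are strictly truthful for $n\ge2$.*

Proof: Fix a belief $q$. If $y_i=q$, Lemmas 14 and 10(a) give

$$\mathbb E_q[G_i+T_i]=\mathbb E_qG_i+f_i(q)=\mathbb E_qJ_i=V_{t_n}(q,y_{A_i}). \tag{6}$$

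*One entry.* If $n=1$, then $M_1$ is constant, so let $n\ge2$. Suppose $d=\|y_i-q\|^2>0$. Write $V=V_{t_n}(q,y_{A_i})$, which does not depend on $y_i$. We claim that

$$\mathbb E_q[G_i+T_i]\le V+2\eta md. \tag{7}$$

If $d>1$, Lemmas 12 and 14 bound the left side by $V+\alpha+7nm^4\alpha\le V+\eta$, which suffices.

If $d\le1$, consider the multilinear function $\psi=T_i-f_i$. Its value and gradient vanish at $y_i$. By Lemmas 13 and 14, $|\psi|\le\eta$ at all points of $[0,1]^m$ within squared distance $3$ of $y_i$.

Let $r$ lie on the segment from $y_i$ to $q$. We have $\partial_k^2\psi(r)=0$. For $k\ne l$, the derivative $\partial_k\partial_l\psi(r)$ is a signed sum of four values of $\psi$, obtained by setting coordinates $k$ and $l$ of $r$ to $0$ or $1$. These four points are within squared distance $d+2\le3$ of $y_i$, so $|\partial_k\partial_l\psi(r)|\le4\eta$. By Taylor's theorem,

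$$|\psi(q)|\le2\eta\|q-y_i\|_1^2\le2\eta md.$$

Since $\mathbb E_q[G_i+T_i]=\mathbb E_qJ_i+\psi(q)$, Lemma 10(a) gives (7).

By (6) and (7), the misreport gains at most $2\eta md=\frac{\beta_nd}{5m}$ in the first term of $M_i$. By (1), it lowers the expected bonus by $\beta_n(1-\frac1n)\frac d{2m}\ge\frac{\beta_nd}{4m}$. It is therefore strictly worse than the truth.

*Several entries.* Let $|S|=s\ge2$. The list $y^{S\to q}$ has length $n'=n-s+1$, and $t_{n'}\le t_n$. In that list the honest entry has rivals $y_{A_S}$. Write $V'=V_{t_{n'}}(q,y_{A_S})$. By (6), the honest entry wins with probability at least $(1-\kappa)V'+\frac12\beta_{n'}$.

By Lemma 12 with $t'=t_{n'}$, and Lemma 14, the entries of $S$ together win with probability at most

$$(1-\kappa)V'+e^{-t_{n'}}+s\eta+\tfrac32s\beta_n.$$

Since $e^{-t_{n'}}\le\beta_{n'}/480$, the gain over honesty is less than $2s\beta_n-\frac14\beta_{n'}$. In the full version this is at most $2\kappa$. In the shrinking version it is at most $0$, because $16^{s-1}\ge8s$. □

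Delaying one's entry does not help either. When $t'=t$, the rule in the proof of Lemma 10(b) has no larger a fee than the entry it simulates. So adding rivals cannot increase the value in (6), and the bonus does not depend on position.

### 5.2 Accuracy

By (5), on every outcome, LINEUP selects an entry within $1300t_n$ of the highest total score with probability at least $1-\kappa$.

**Theorem 17.** *If $\epsilon m\ge1300t_n$, then on $n$ honest entries LINEUP selects an $\epsilon$-optimal one except with probability*

$$\kappa+(n-1)\exp\left(-\frac{(\epsilon m-1300t_n)^2}{2m}\right).$$

Proof: Let $i^*$ be a most accurate entry, and let $j$ not be $\epsilon$-optimal. Then $F_{i^*}-F_j$ is a sum of $m$ independent terms in $[-1,1]$, with mean at least $\epsilon m$. For $j$ to be a contender, this sum must be at most $1300t_n$. Apply Hoeffding's bound, a union bound over $j$, and (5). □

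Proof of Theorem 5: Theorems 7 and 9 give the lower bound. For the upper bound, assume $\ell<\infty$. If $\ell=\ln\frac1c$, use the full version with $\kappa=\frac12\min\{c,\delta\}$. Otherwise use the shrinking version with $\kappa=\min\{\gamma,\frac\delta2\}$. By Theorem 16 and (5), the mechanism is $c$-false-name-proof and withholds at most $\gamma$.

In both cases $t_n=6\ln m+O(\ell+\ln(n/\delta))$. By Theorem 17, the mechanism is accurate once

$$\epsilon m\ge2600\,t_n\qquad\text{and}\qquad m\ge\frac8{\epsilon^2}\ln\frac{2n}\delta.$$

Since $\ln m\le\sqrt m$, both conditions hold whenever $m\ge C(\epsilon^{-2}\ln(n/\delta)+\ell/\epsilon)$, for an absolute constant $C$. □

The large constants affect only a lower-order term as $\epsilon\to0$. If $c\ge n^{-O(1)}$, take the full version with $\kappa=\min\{c/2,\delta/n\}$. Theorem 17 then shows that $(2+o(1))\epsilon^{-2}\ln(n/\delta)$ events suffice. This matches, including the leading constant, the benchmark that Frongillo et al. [2020] give for selecting the highest score among nonstrategic forecasters.

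### 5.3 Anonymity

By Lemma 8, an anonymous mechanism awards the prize to one of $n$ copies of $p$ with probability at most $n(2c+2^{3-n})$ when $\theta=p$. For large $n$ and small $c$, it therefore cannot be accurate in ties. It can still be gap-accurate.

**Theorem 18.** *With no limit on withholding, and parameters as in Theorem 5, the number of events needed by anonymous, gap-accurate, $c$-false-name-proof mechanisms is*

$$\Theta\left(\frac{\ln(n/\delta)}{\epsilon^2}+\frac{\min\{n,\ln(1/c)\}}{\epsilon}\right).$$

Proof: The lower bound is Theorems 7 and 9 with $\gamma=1$.

For the upper bound, let $A_i=[n]\setminus\{i\}$, so that $A_S=[n]\setminus S$, and change step 3 of $G$ as follows. If there is only one contender, it wins. Otherwise, if exactly one entry qualifies and it is a contender, it wins. In all other cases nobody wins. The resulting version of LINEUP is anonymous.

Lemmas 10 and 11 do not depend on who wins. Lemmas 12 and 13 use only two facts about the winner, and both still hold:

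- An entry with a contending rival can win only by qualifying.
- A qualifying contender wins if no entry that has it as a rival qualifies.

In Lemma 14, if $N_i=\emptyset$ then $J_i=G_i=0$ for $n\ge2$, and $J_1=G_1=1$ for $n=1$. The equality in (5) becomes an upper bound on $\sum_iM_i$. So Theorem 16 holds unchanged.

Finally, suppose only one entry is $\epsilon$-optimal. Outside the bad event in the proof of Theorem 17, it is the only contender, so $G$ selects it. Choose the parameters as in the proof of Theorem 5, with $\gamma=1$. □

### 5.4 Running time

The corrections $T_i$ involve sums over $2^m$ outcomes, but we never need to compute them. We use the following result of Huber [2016]. Given $C>1$ and a coin of unknown bias $\pi\le\frac1{2C}$, one can simulate a coin of bias exactly $C\pi$ with at most $19C$ expected flips.

**Theorem 19.** *The winner of LINEUP can be sampled exactly with an expected number of real arithmetic operations and random draws that is polynomial in $n$, $m$ and $1/\beta_n$.*

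Proof: A run of $G$ draws at most $n^2e^{241t_n}$ decoys in expectation. Split $M_i$ into the three nonnegative parts

$$(1-\kappa)G_i,\qquad\frac{\beta_n}2\left(1+\frac{F_i-\bar F}m\right),\qquad\frac{\beta_n}2+(1-\kappa)T_i.$$

Their totals over $i$ are known, and the first two can be sampled directly. For the third, assume $m\ge4$, since otherwise $T=0$.

By Lemma 13, each of the $2m+1$ values of $f_i$ used in (4) is a signed sum of three probabilities. Each of these is at most $\alpha$, and is the bias of a coin that we can simulate. Hence $(1-\kappa)T=\sum_{s=1}^K\pi_sb_s$ with $K=3n(2m+1)$, where the $\pi_s$ are these biases and the $b_s\in\mathbb R^n$ are explicit zero-sum vectors with $\|b_s\|_\infty\le3m^3$.

Choose $s$ uniformly, and flip a coin of bias $\pi_s/(2\alpha)$. On tails, select a uniformly random entry. On heads, select in proportion to $\frac{\beta_n}{2K}\mathbf 1+2\alpha b_s$, which is nonnegative because $12Km^3\alpha\le\beta_n$. This selects $i$ in proportion to $\frac{\beta_n}2+(1-\kappa)T_i$. □

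For the full version used in Theorem 5, the running time is thus polynomial in $n$, $m$, $1/\delta$ and $1/c$, although of very high degree. For the shrinking version, the bound is exponential in $n$.
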